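\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nolistsep,leftmargin=*}
\setlist[enumerate]{label=(\alph*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ls}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Inc}{\textnormal{\texttt{Inc-Adam}}}
\newcommand{\RR}{\textnormal{\texttt{RR-Adam}}}
\newcommand{\Prx}{\textnormal{\texttt{AdamProxy}}}
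\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Implicit Bias of Per-sample Adam on Gaussian Data:\\ Global Convergence up to the Separability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{baek} describe the implicit bias of per-sample Adam on separable data by a dual fixed-point equation. Their theorem concerns a proxy for the limit $\beta_2\to1$, assumes that the iterates and the updates converge in direction, and does not say whether the fixed point is unique. We prove convergence and uniqueness for Adam itself, under cyclic sampling or random reshuffling, with no assumption on the trajectory. On $N\le(2-\varepsilon)d$ standard Gaussian samples in $\R^d$, with $1-\beta_2\le 1/(N\,\mathrm{polylog}\,d)$, Adam converges to a single direction from every initialization, with high probability. The constant $2$ is optimal, since the data cease to be separable beyond it. The cosine between the limit and the $\ell_2$-max-margin classifier is $\sqrt{2/N}\,\Gamma(\frac{N+1}2)/\Gamma(\frac N2)+o(1)$. In sufficiently high dimension, convergence holds for every $\beta_1^2<\beta_2<1$ and every labeling. We also extend the conditional characterization on arbitrary data from the proxy to Adam, and prove that the fixed-point iteration converges linearly on large Gaussian datasets.
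\end{abstract}

\section{Introduction}

When many classifiers fit the training set, the optimizer decides which one is returned. This \emph{implicit bias} is best understood for linear classification with an exponentially tailed loss. On separable data the weights grow without bound, and one asks for the limit of their direction. For gradient descent the limit exists and is the $\ell_2$-max-margin classifier \citep{soudry}, with or without mini-batches \citep{nacson}. Full-batch Adam \citep{kingma} without a stability constant maximizes the $\ell_\infty$-margin instead \citep{zhang}.

\citet{baek} discovered that Adam behaves differently when it sees one sample per step. Their main theorem (Theorem~4.8) identifies the limit as a max-margin classifier for a Mahalanobis norm that depends on its own dual variables. That theorem is about \Prx, a memoryless model of the limit $\beta_2\to1$. It \emph{assumes} that both the iterates and the updates converge in direction, and that the support vectors are linearly independent. Its conclusion is that the limit corresponds to \emph{some} fixed point. Their experiments on Gaussian data show more: Adam itself converges under several sampling rules, and a simple iteration finds the limit. This raises the following question.

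\begin{center}
\emph{Does per-sample Adam provably converge in direction, and do the data determine the limit?}
\end{center}

For Gaussian data and $\beta_2$ close to $1$, we show that the answer is yes at every ratio $N/d$ below the separability threshold. To our knowledge, earlier convergence results for per-sample Adam without a stability constant and with $\beta_2>0$ all place an assumption on the trajectory.

We make the following contributions.
\begin{itemize}
\item On arbitrary separable data, we extend the conditional characterization to incremental and reshuffled Adam with any $\beta_1^2<\beta_2<1$, without linear independence. We also give a criterion, involving no trajectory, that implies convergence (Section~\ref{sec:field}).
\item On random data of sufficiently high dimension, we prove convergence to a unique limit for all such momentum parameters and all labelings (Section~\ref{sec:warmup}).
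\item Our main result, Theorem~\ref{thm:main}, proves convergence to a unique limit on Gaussian data for all $N\le(2-\varepsilon)d$. It also determines the angle between this limit and the $\ell_2$-max-margin classifier (Section~\ref{sec:main}).
\item We prove linear convergence of the fixed-point iteration of \citet{baek} on Gaussian data with $d^{1/7}\le N\le(2-\varepsilon)d$. They left its analysis open (Section~\ref{sec:iteration}).
\end{itemize}

\section{What Replaces the Proxy When $\beta_2<1$?}\label{sec:field}

\paragraph{Notation.}
We write $[N]=\{1,\dots,N\}$, $\Delta$ for the probability simplex in $\R^N$, and $\|\cdot\|$ for the Euclidean or operator norm. The entrywise product is $\odot$. Squares, roots, exponentials and quotients of vectors are entrywise. We put $\osc(z)=\max_iz_i-\min_iz_i$. The symbol $\propto$ means equality up to a positive factor.

\paragraph{Problem Settings.}
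Labels are absorbed into the samples $x_1,\dots,x_N\in\R^d$, which form the rows of $X$. The columns of $X$ are $a_1,\dots,a_d\in\R^N$. The loss is $\Ls(w)=\frac1N\sum_i\ell(\ip w{x_i})$, where $\ell(z)=e^{-z}$ or $\ell(z)=\log(1+e^{-z})$. The \emph{dual weights} of $w$ are
\[
c(w)=\Big(\frac{\ell'(\ip w{x_i})}{\sum_j\ell'(\ip w{x_j})}\Big)_{i\in[N]}\in\Delta .
\]

\paragraph{Algorithms.}
Throughout, $0\le\beta_1<\sqrt{\beta_2}<1$. As in \citet{baek}, per-sample Adam starts from $m_{-1}=v_{-1}=0$, computes $g_t=\ell'(\ip{w_t}{x_{i_t}})x_{i_t}$, and sets
\[
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad w_{t+1}=w_t-\eta_t\frac{m_t}{\sqrt{v_t}} .
\]
In each epoch of $N$ steps, \Inc{} visits the samples in the order $1,\dots,N$, while \RR{} uses a fresh uniform permutation. \Prx{} is the recursion $w_{t+1}=w_t+\frac{\eta_t}NF^0(c(w_t))$, where
\[
F^0(c)=\frac{X^\top c}{s(c)},\qquad s(c)=\sqrt{\textstyle\sum_ic_i^2x_i^2}.
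\]
Statements about \RR{} hold almost surely over the permutations.

\begin{assumption}[Data]\label{ass:data}
Some $w$ satisfies $\ip w{x_i}>0$ for all $i$, and all entries of $X$ are nonzero.
\end{assumption}

\begin{assumption}[Learning rates]\label{ass:lr}
The $\eta_t$ are positive and nonincreasing, $\eta_t\to0$, and $\sum_t\eta_t=\infty$. For \RR{} we also require $\eta_t\log t\to0$.
\end{assumption}

Every schedule $\eta_t=\eta(t+2)^{-a}$ with $\eta>0$ and $a\in(0,1]$ is allowed.

\paragraph{The Averaged Update.}
Extend the sampling rule to negative epochs, and record the weight of sample $j$ in each moving average:
\[
A^t_j=N(1-\beta_1)\sum_{\tau\ge0}\beta_1^\tau\,1\{i_{t-\tau}=j\},\qquad
B^t_j=N(1-\beta_2)\sum_{\tau\ge0}\beta_2^\tau\,1\{i_{t-\tau}=j\}.
\]
Let $(A,B)=(A^U,B^U)$, with $U$ independent and uniform on $\{0,\dots,N-1\}$. For $c\ne0$ define
\begin{equation}\label{eq:F}
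F(c)=\E\Bigg[\frac{\sum_jA_jc_jx_j}{\sqrt{\sum_jB_jc_j^2x_j^2}}\Bigg],\qquad \lambda=2N\log(1/\beta_2),\qquad\bar\eta_t=\frac{\eta_t}{\sqrt N},
\end{equation}
where the expectation is over $(A,B)$. The map $F$ is invariant under positive scaling of $c$. For \Prx{} we set $A=B=\one$, $\lambda=0$ and $\bar\eta_t=\eta_t/N$, so that $F=F^0$. In all cases let $S_t=\sum_{r<t}\bar\eta_r$. The results of this section hold for all three algorithms and are proved in Appendix~\ref{app:field}.

\begin{proposition}\label{prop:track}
We have $\E A_j=1$ and $e^{-\lambda}\le B_j\le e^\lambda$, and the law of $(A,B)$ is invariant under cyclic shifts of the indices. Under Assumptions~\ref{ass:data} and~\ref{ass:lr}, for every $W>0$,
\begin{equation}\label{eq:track}
\lim_{t\to\infty}\ \max_{u\ge t:\ S_u\le S_t+W}\Big\|w_u-w_t-\sum_{r=t}^{u-1}\bar\eta_rF(c(w_r))\Big\|=0 .
\end{equation}
\end{proposition}

\paragraph{Equilibria.}
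For $c\in\Delta$, \citet{baek} consider the problem
\[
P_{\rm Adam}(c):\qquad\min_w\ \tfrac12w^\top\diag(s(c))\,w\quad\text{subject to}\quad Xw\ge\one .
\]
Let $T(c)\subseteq\Delta$ be the set of its dual solutions, normalized to sum to one. A \emph{fixed point} is a $c$ with $c\in T(c)$. Their Appendix~A.2 explains why this formulation does not extend directly to $\beta_2<1$. Its complementarity condition does extend.

\begin{definition}
A point $c^*\in\Delta$ is an \emph{equilibrium} if it is supported on $\argmin_i\ip{x_i}{F(c^*)}$. Equivalently,
\begin{equation}\label{eq:vi}
\ip{X^\top(c-c^*)}{F(c^*)}\ge0\qquad\text{for all }c\in\Delta .
\end{equation}
We call $F$ a \emph{descent field} if $\ip{X^\top c}{F(c)}>0$ for all $c\in\Delta$.
\end{definition}

Put $\gamma_\infty=\max_{\|w\|_\infty\le1}\min_i\ip w{x_i}$ and $D=\max_i\|x_i\|_1$.

\begin{theorem}[Arbitrary data]\label{thm:general}
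Under Assumptions~\ref{ass:data} and~\ref{ass:lr}, the following hold.
\begin{enumerate}
\item An equilibrium exists. For \Prx, the equilibria are exactly the fixed points of $T$.
\item If $\sqrt N(e^{\lambda/2}-1)<\gamma_\infty/D$, then $F$ is a descent field. For every descent field, $\Ls(w_t)\to0$ and $\min_\Delta\|F\|>0$.
\item Suppose that $\Ls(w_t)\to0$, and that $F(c(w_t))$ stays bounded away from zero and converges in direction. Then $w_t/\|w_t\|$ converges to some $\hat w$. Every limit point $c^*$ of $c(w_t)$ is an equilibrium, and $\hat w\propto F(c^*)$.
\end{enumerate}
\end{theorem}

Part (c) still assumes that the updates converge in direction. Our aim is the following stronger conclusion.

\begin{definition}
An algorithm \emph{converges globally} on a dataset if $F$ has exactly one equilibrium $c^*$ and, for both losses, every $w_0$, and every schedule in Assumption~\ref{ass:lr},
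\[
\Ls(w_t)\to0,\qquad c(w_t)\to c^*,\qquad w_t/S_t\to F(c^*)\ne0 .
\]
We then write $\hat w=F(c^*)/\|F(c^*)\|$ for the limit direction.
\end{definition}

For \Prx, global convergence implies both directional convergence hypotheses of \citet[Assumption~4.4]{baek}, as well as uniqueness of the fixed point.

\begin{theorem}[Convergence criterion]\label{thm:criterion}
Let Assumption~\ref{ass:data} hold and let $F$ be a descent field. If some $c^*\in\Delta$ satisfies
\begin{equation}\label{eq:ess}
\ip{X^\top(c-c^*)}{F(c)}>0\qquad\text{for all }c\in\Delta\setminus\{c^*\},
\end{equation}
then the algorithm converges globally, with equilibrium $c^*$.
\end{theorem}

In evolutionary game theory, \eqref{eq:ess} is called global evolutionary stability. We use the classical relative entropy argument for it \citep{hofbauer}. The main work of this paper is to verify \eqref{eq:ess} on Gaussian data. In the following example it can be checked by hand.

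\begin{example}[Shifted-diagonal data]
Following \citet{baek}, let $N=d$ and $x_i=\xi_ie_i+\delta\sum_{j\ne i}e_j$, with $0<\delta<\xi_1<\dots<\xi_N$. All entries of $F(c)$ lie in $[e^{-\lambda/2},e^{\lambda/2}\sqrt N]$, so $F$ is a descent field. Moreover, $\ip{x_i-x_1}{F}=(\xi_i-\delta)F_i-(\xi_1-\delta)F_1$. Hence \eqref{eq:ess} holds with $c^*=e_1$ once $\xi_2-\delta>e^\lambda\sqrt N(\xi_1-\delta)$, and the limit is the $\ell_\infty$-max-margin direction $\one$. This covers their instance $\xi=(1,2,4,8)$, $\delta=0.1$ for all $\beta_2\ge0.994$.
\end{example}

\section{Warmup: High-Dimensional Data}\label{sec:warmup}

When $d$ is much larger than $N$, we need no restriction on the labels, and $\beta_2$ need not be close to $1$.

\begin{theorem}\label{thm:highdim}
Let $\xi_1,\dots,\xi_N\in\R^d$, $d\ge2$, have i.i.d.\ entries from a symmetric sub-Gaussian law with bounded density. There is a constant $C$, depending only on this law, with the following property. Fix one of the three algorithms and its momentum parameters, and suppose that $d/\log d\ge CN^5e^{6\lambda}$. With probability at least $1-1/d$, simultaneously for all labelings $y\in\{\pm1\}^N$, the algorithm converges globally on $x_i=y_i\xi_i$, and
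\[
\osc(\log c^*)\le Ce^{3\lambda}N^{5/2}\sqrt{(\log d)/d}.
\]
\end{theorem}

\paragraph{Samples Compete through the Second Moment.}
The margin of sample $j$ grows at the rate $\ip{x_j}{F(c)}$. On average, another sample $l$ affects this rate only through the denominator in \eqref{eq:F}. Raising $c_l$ therefore slows sample $j$, whatever the momentum parameters. This is the gross substitutes property of \citet{arrow}. As in their work, it makes the largest ratio between the current and the equilibrium weights approach the smallest. The proof is in Appendix~\ref{app:warmup}.

\section{Generalization: Up to the Separability Threshold}\label{sec:main}

When $N$ is proportional to $d$, the correlations between samples can no longer be ignored, and for $N>d$ the samples are linearly dependent. Convergence nevertheless persists on the Gaussian model used by \citet{baek}. Let $\hat w_{\ell_2}$ be the unit $\ell_2$-max-margin classifier. We write ``w.h.p.'' for ``with probability tending to one as $d\to\infty$''.

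\begin{theorem}[Main result]\label{thm:main}
Fix $\varepsilon\in(0,1)$ and let $x_1,\dots,x_N$ be i.i.d.\ $\mathcal N(0,I_d)$. Let $N,\beta_1,\beta_2$ depend on $d$ in any way such that
\[
1\le N\le(2-\varepsilon)d,\qquad 0\le\beta_1<\sqrt{\beta_2}<1,\qquad N(1-\beta_2)\le(\log d)^{-11}.
\]
Then w.h.p.\ each of \Inc, \RR{} and \Prx{} converges globally, and its limit direction satisfies
\begin{equation}\label{eq:cos}
\ip{\hat w}{\hat w_{\ell_2}}=\chi_N+o(1),\qquad\chi_N=\sqrt{\frac2N}\,\frac{\Gamma(\frac{N+1}2)}{\Gamma(\frac N2)} .
\end{equation}
\end{theorem}

The constant $2$ is optimal, because for $N\ge(2+\varepsilon)d$ the data are w.h.p.\ not separable \citep{cover}. We have $\chi_1=\sqrt{2/\pi}$, $\chi_{10}\approx0.975$ and $\chi_N\to1$. Thus the limit differs from the $\ell_2$-max-margin classifier when $N$ is bounded, and the angle between them vanishes as $N$ grows.

\paragraph{Comparison with the $\ell_2$ Problem.}
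Theorem~\ref{thm:highdim} gives convergence for $N<d^{1/7}$. In the next three lemmas we assume $N\ge d^{1/7}$, in addition to the hypotheses of Theorem~\ref{thm:main}. We put $L=\log d$, and constants hidden in $\lesssim,\gtrsim,\asymp$ depend only on $\varepsilon$. Let $\bar c$ be the least-norm minimizer of $\|X^\top c\|$ over $\Delta$, and set
\[
\bar\mu=X^\top\bar c,\qquad\gamma=\|\bar\mu\|,\qquad\cB=\{c\in\Delta:\|c-\bar c\|\le L^{-2}N^{-1/2}\}.
\]
By duality, $\gamma$ is the $\ell_2$-margin and $\bar\mu=\gamma\hat w_{\ell_2}$. Also $\ip{x_i}{\bar\mu}\ge\gamma^2$, with equality on the support of $\bar c$. Although $X^\top$ may have a kernel, the dual problem has quadratic growth.

\begin{lemma}[Quadratic growth]\label{lem:growth}
W.h.p., the following holds whenever $\|w-\bar\mu\|\le\gamma/L$ and $c'\in\Delta$ is supported on $\argmin_i\ip{x_i}w$. For all $c\in\Delta$,
\[
\ip{X^\top(c-c')}{w}+\|X^\top(c-c')\|^2\gtrsim d\,\|c-c'\|^2,
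\]
and the first term on the left is nonnegative.
\end{lemma}

Near $\bar c$ the weights are spread over many samples. The preconditioner is then almost a scalar, and it varies slowly with $c$.

\begin{lemma}[Near the $\ell_2$ solution]\label{lem:near}
Let $E(c)=\|c\|F(c)-X^\top c$. W.h.p., $\|E(\bar c)\|\lesssim L^{-21/2}\gamma$, and $\|E(c)-E(c')\|\lesssim\sqrt{d/L}\,\|c-c'\|$ for all $c,c'\in\cB$.
\end{lemma}

\paragraph{A Few Heavy Samples.}
Away from $\bar c$, a few samples may carry a constant fraction $p$ of $\|c\|^2$. The preconditioner is then far from a scalar, and a perturbation argument fails. However, the same samples also enlarge the gradient. We compare the two effects with Gordon's inequality and find that the second wins for every $p\in(0,1)$. The comparison reduces to the inequality $(1-p)(1+2p^2)\le1-p/2$.

\begin{lemma}[Away from the $\ell_2$ solution]\label{lem:far}
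W.h.p., $\ip{X^\top c-\bar\mu}{F(c)}\gtrsim L^{-9}d\,\|c\|$ for all $c\in\Delta\setminus\cB$.
\end{lemma}

Together, these lemmas place every equilibrium very close to $\bar c$ and then give \eqref{eq:ess} on the whole simplex. The proofs are in Appendix~\ref{app:main}.

\section{The Fixed-Point Iteration Finds the Limit}\label{sec:iteration}

\citet[Algorithm~3]{baek} compute a fixed point by repeatedly solving $P_{\rm Adam}(c)$ and replacing $c$ by the dual solution. Their experiments start from uniform weights. The estimates of Section~\ref{sec:main} justify this procedure.

\begin{theorem}\label{thm:iteration}
Fix $\varepsilon\in(0,1)$, and let the data be i.i.d.\ $\mathcal N(0,I_d)$ with $d^{1/7}\le N\le(2-\varepsilon)d$. W.h.p., $T$ has a unique fixed point $c^*$, and every sequence with $c^{(0)}=\one/N$ and $c^{(r+1)}\in T(c^{(r)})$ satisfies
\[
\|c^{(r)}-c^*\|\le2^{-r}\|c^*\|\qquad\text{for all }r\ge1 .
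\]
\end{theorem}

The proof is in Appendix~\ref{app:iteration}.

\section{Related Work}

\paragraph{Implicit Bias of Adam.}
The full-batch theory now covers multiclass problems \citep{fan25}, small positive stability constants \citep{fan26}, and the effect of the schedule on homogeneous networks \citep{gronich}. \citet{li} treat mini-batch steepest descent, which has no second-moment estimate. For per-sample Adam the closest work is \citet{baek}. Besides the fixed-point theorem, they prove convergence of \Inc{} when the coordinates of each sample have equal magnitudes, assuming that the loss tends to zero. \citet{kim} derive a proxy for reshuffled mini-batch Adam in the limit $\beta_1,\beta_2\to1$.

\paragraph{Sources of the Techniques.}
For \Inc, the field \eqref{eq:F} is a rescaling of the epoch-wise update of \citet{baek}. It is also the without-replacement analogue of the Adam vector field of \citet{dereich24} and \citet{dereich25}. We pass to a flow by the ODE method \citep{benaim}, and we use the dual weights and smoothed margin of \citet{ji}. The margin of Gaussian data was computed by \citet{gardner}, and \citet{stojnic} derived it from Gordon's inequality. The proof of Lemma~\ref{lem:growth} adapts an argument for the Lasso \citep{bayati,miolane}. \citet{montanari} prove related convexity and delocalization estimates for max-margin classifiers. Our main new ingredient is the uniform control of Adam's preconditioner in Lemmas~\ref{lem:near}, \ref{lem:far} and~\ref{lem:witness}.

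\section{Discussion and Future Work}

On Gaussian data below the separability threshold, the directional convergence assumed by \citet{baek} can be proved. It holds for Adam as well as for the proxy, and the limit does not depend on the initialization or the schedule.

\paragraph{Limitations.}
On arbitrary data our characterization remains conditional, unless \eqref{eq:ess} can be checked. Theorem~\ref{thm:main} corresponds to isotropic features with labels independent of them. We allow arbitrary labels and arbitrary $\beta_2$ only under the dimension requirement of Theorem~\ref{thm:highdim}, which is exponential in $N$ for fixed $\beta_2$. The Gaussian results are asymptotic in $d$, and the exponent $11$ is not optimized. We do not treat larger batches, sampling with replacement, or rates in $t$.

\appendix

\section{Missing Proofs in Section~\ref{sec:field}}\label{app:field}

In this appendix, constants may depend on the data and on $\beta_1,\beta_2$.

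\subsection{Proof of Proposition~\ref{prop:track}}

For \Prx{} there is nothing to prove.

\paragraph{The weights.}
Each $i_{U-\tau}$ is uniform on $[N]$, so $\E A_j=1$. A cyclic relabeling of the samples preserves the law of $(i_{U-\tau})_{\tau\ge0}$, and hence the law of $(A,B)$. At time $t$, let $\tau_0<\tau_1<\cdots$ be the lags at which $j$ was sampled. Since $j$ occurs once per epoch, $|\tau_n-\tau|\le2N$ whenever $nN\le\tau<(n+1)N$. So $N\beta_2^{\tau_n}$ is within a factor $\beta_2^{-2N}=e^\lambda$ of $\sum_{nN\le\tau<(n+1)N}\beta_2^\tau$. Summing over $n$ gives $e^{-\lambda}\le B_j^t\le e^\lambda$.

\paragraph{Freezing the iterate.}
By Cauchy--Schwarz, $m_t^2\le\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)}v_t$ entrywise. Hence $\|w_{t+1}-w_t\|\le C\eta_t$. The function $\log|\ell'|$ is $1$-Lipschitz, so for $\tau\le t$,
\[
\Big|\log\frac{\ell'(\ip{w_{t-\tau}}{x_i})}{\ell'(\ip{w_t}{x_i})}\Big|\le q_{t,\tau}:=C\sum_{r=t-\tau}^{t-1}\eta_r .
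\]
For fixed $\tau$ we have $q_{t,\tau}\to0$. Also $q_{t,\tau}\le C\sum_{r<\tau}\eta_r=o(\tau)$, uniformly in $t$. By dominated convergence, $\sum_{\tau\le t}\beta^\tau(e^{2q_{t,\tau}}-1)+\sum_{\tau>t}\beta^\tau\to0$ for each $\beta\in[0,1)$. With $Z_t=\sum_i|\ell'(\ip{w_t}{x_i})|$ and $c=c(w_t)$, it follows that
\[
-\frac{Nm_t}{Z_t}=\sum_jA_j^tc_jx_j+o(1),\qquad\frac{Nv_t}{Z_t^2}=\sum_jB_j^tc_j^2x_j^2+o(1).
\]
The entries of the last sum are bounded away from zero, by Assumption~\ref{ass:data}. Therefore
\[
w_{t+1}-w_t=\bar\eta_t\big(\phi_t(c(w_t))+o(1)\big),\qquad\phi_t(c)=\frac{\sum_jA_j^tc_jx_j}{\sqrt{\sum_jB_j^tc_j^2x_j^2}} .
\]
Here $\phi_t(c)$ is a bounded Lipschitz function of $(A^t,B^t,c)\in[0,N]^N\times[e^{-\lambda},e^\lambda]^N\times\Delta$.

\paragraph{Averaging at a fixed $c$.}
Let $\Sigma_{t,u}=\sum_{r=t}^{u-1}\bar\eta_r(\phi_r(c)-F(c))$, where $S_u\le S_t+W$. The sequence $\E\phi_r(c)$ is $N$-periodic with average $F(c)$. Summation by parts gives $\|\E\Sigma_{t,u}\|\le C\eta_t$. For \Inc{} this shows that $\max_u\|\Sigma_{t,u}\|\to0$.

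For \RR, put $\beta=\max\{\beta_1,\beta_2\}$. Changing the permutation of epoch $n\in\mathbb Z$ leaves $\phi_r$ unchanged for $r<nN$, and changes it by at most $C\beta^{r-nN}$ for $r\ge nN$. So it changes $\Sigma_{t,u}$ by at most some $\delta_n$, with $\sup_n\delta_n\le C\eta_t$ and $\sum_n\delta_n\le CW$. McDiarmid's inequality, applied to each coordinate, gives
\[
\P(\|\Sigma_{t,u}-\E\Sigma_{t,u}\|>\delta)\le2d\exp\big(-\delta^2/(CW\eta_t)\big).
\]
This is summable in $t$, because $\eta_t\log t\to0$. Since $\phi_r-F$ is bounded, $O(1+W/\delta)$ values of $u$ determine $\max_u\|\Sigma_{t,u}\|$ up to $C\delta$. By Borel--Cantelli, $\max_u\|\Sigma_{t,u}\|\to0$ almost surely.

\paragraph{Averaging along the trajectory.}
Fix $\delta\in(0,W)$ and a finite $\delta$-net of $\Delta$. For large $t$, cut the window $[t,u)$ into $O(W/\delta)$ blocks, on each of which $S_r$ increases by at most $\delta$. The map $w\mapsto c(w)$ is Lipschitz, so on each block $c(w_r)$ stays within $C\delta$ of one point of the net. The previous step gives
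\[
\Big\|\sum_{r=t}^{u-1}\bar\eta_r\big(\phi_r(c(w_r))-F(c(w_r))\big)\Big\|\le CW\delta+o(1),
\]
uniformly in $u$. Letting $\delta\to0$ along a sequence proves \eqref{eq:track}. \qed

\medskip
We record a consequence. The field $w\mapsto F(c(w))$ is bounded and globally Lipschitz. Let $\Phi$ be its flow, and let $t_n$ be the first time with $S_{t_n}\ge2n$. Eventually $S_{t_{n+1}}-S_{t_n}\in[1,3]$. By \eqref{eq:track} and Gr\"onwall's inequality,
\begin{equation}\label{eq:apt}
\max_{t_n\le u\le t_{n+1}}\|w_u-\Phi_{S_u-S_{t_n}}(w_{t_n})\|\to0 .
\end{equation}
Summing \eqref{eq:track} over these windows also gives
\begin{equation}\label{eq:cesaro}
w_t=\sum_{r<t}\bar\eta_rF(c(w_r))+o(S_t).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}}

(a) Let $\Pi$ be the Euclidean projection onto $\Delta$. By Brouwer's theorem, $c\mapsto\Pi(c-XF(c))$ has a fixed point, and such a point satisfies \eqref{eq:vi}.

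The KKT conditions of $P_{\rm Adam}(c)$ are $w=X^\top\alpha/s(c)$, $\alpha\ge0$, $Xw\ge\one$ and $\ip\alpha{Xw-\one}=0$. They show that, for $c'\in\Delta$,
\begin{equation}\label{eq:T}
c'\in T(c)\iff c'\text{ is supported on }\argmin_i\ip{x_i}{X^\top c'/s(c)} .
\end{equation}
For the backward implication, the minimum equals $\ip{X^\top c'}{X^\top c'/s(c)}$. This is positive by separability, and we take $\alpha$ to be $c'$ divided by it. Now put $c'=c$.

(b) For $y\in\R^N\setminus\{0\}$ define
\begin{equation}\label{eq:omega}
Q(y)=\frac{\sum_lB_ly_l^2}{\|y\|^2},\qquad\omega_j(y)=\E[A_jQ(y)^{-1/2}]\in[e^{-\lambda/2},e^{\lambda/2}].
\end{equation}
With $y=c\odot a_k$ we have $F_k(c)=\sum_j\omega_j(y)y_j/\|y\|$. Hence $\|F-F^0\|_\infty\le\sqrt N(e^{\lambda/2}-1)$. Let $c\in\Delta$ and $\mu=X^\top c$. Then $\|\mu\|_1\ge\gamma_\infty$ and $\|s(c)\|_1\le D$. By Cauchy--Schwarz, $\ip\mu{F^0(c)}\ge\|\mu\|_1^2/D$. Thus
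\[
\ip\mu{F(c)}\ge\|\mu\|_1\big(\gamma_\infty/D-\sqrt N(e^{\lambda/2}-1)\big)>0 .
\]

Now let $F$ be any descent field. By compactness, $\ip{X^\top c}{F(c)}\ge\delta$ on $\Delta$ for some $\delta>0$, and $\min_\Delta\|F\|>0$. Consider the smoothed margin $\psi(w)=\ell^{-1}(N\Ls(w))$. Its gradient is $\theta(w)X^\top c(w)$, where $\theta(w)=\sum_i\ell'(\ip w{x_i})/\ell'(\psi(w))$. For the exponential loss, $\theta=1$. For the logistic loss, $|\ell'|=1-e^{-\ell}$ is an increasing subadditive function of $\ell$, so $\theta\in[1,N]$. Therefore $\psi$ is Lipschitz and increases at rate at least $\delta$ along $\Phi$. By \eqref{eq:apt}, $\psi(w_t)\to\infty$, which means that $\Ls(w_t)\to0$.

(c) Write $F(c(w_r))=f_r(\hat w+o(1))$, with $\|\hat w\|=1$ and $f_r$ between two positive constants. By \eqref{eq:cesaro}, $\|w_t\|\to\infty$ and $w_t/\|w_t\|\to\hat w$. By continuity, $F(c^*)\propto\hat w$ at each limit point $c^*$. Suppose that $\ip{x_i}{\hat w}>\ip{x_j}{\hat w}$. Then $\ip{x_i-x_j}{w_t}\to\infty$. All margins tend to infinity and $|\ell'(z)|\sim e^{-z}$, so $c(w_t)_i\to0$. Thus $c^*$ is an equilibrium. \qed

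\subsection{Proof of Theorem~\ref{thm:criterion}}

\begin{lemma}\label{lem:lyap}
Let Assumptions~\ref{ass:data} and~\ref{ass:lr} hold, let $F$ be a descent field, and let $c^*\in\Delta$. Let $V:\R^d\to[0,\infty)$ be Lipschitz, and suppose that:
\begin{enumerate}
\item $\softmax(-Xw)\to c^*$ whenever $V(w)\to0$;
\item for each $\delta>0$ there is $\delta'>0$ such that, along $\dot w=F(\softmax(-Xw))$, we have $\frac{d}{dt}V\le-\delta'$ at almost every time with $V\ge\delta$.
\end{enumerate}
Then $\Ls(w_t)\to0$, $c(w_t)\to c^*$ and $w_t/S_t\to F(c^*)\ne0$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:general}(b) gives $\Ls(w_t)\to0$ and $F(c^*)\ne0$. Hence $c(w_t)-\softmax(-Xw_t)\to0$ for both losses. So \eqref{eq:track} and \eqref{eq:apt} also hold for the field in (b). After time $h$ along its flow, $V$ is at most $\max\{\delta,V(w)-\delta'h\}$, where $w$ is the starting point. Thus
\[
V(w_{t_{n+1}})\le\max\{\delta,V(w_{t_n})-\delta'\}+o(1),\qquad\max_{t_n\le u\le t_{n+1}}V(w_u)\le\max\{\delta,V(w_{t_n})\}+o(1).
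\]
It follows that $\limsup_tV(w_t)\le\delta$ for every $\delta>0$. Conclude by (a) and \eqref{eq:cesaro}.
\end{proof}

Assume \eqref{eq:ess}. An equilibrium $c$ satisfies $\ip{X^\top(c-c^*)}{F(c)}\le0$, so it equals $c^*$. An equilibrium exists, so $c^*$ is the unique one. With $c=\softmax(-Xw)$, put
\[
V(w)=\mathrm{KL}(c^*\|c)=\sum_ic_i^*\log c_i^*+\ip{X^\top c^*}w+\log\sum_ie^{-\ip{x_i}w}.
\]
Its gradient $X^\top(c^*-c)$ is bounded. Pinsker's inequality gives condition (a). Along the flow, $\frac d{dt}V=-\ip{X^\top(c-c^*)}{F(c)}$. Since $\mathrm{KL}(c^*\|c)\to0$ as $c\to c^*$, the condition $V\ge\delta$ confines $c$ to a compact subset of $\Delta\setminus\{c^*\}$. So \eqref{eq:ess} gives condition (b). \qed

\section{Missing Proofs in Section~\ref{sec:warmup}}\label{app:warmup}

\subsection{Proof of Theorem~\ref{thm:highdim}}

Here constants depend only on the law of the entries. If $N=1$, then $\Delta$ is a point, $F$ is a descent field, and Theorem~\ref{thm:criterion} applies. Let $N\ge2$. Put $G(c)=XF(c)/d$, and let $J(z)$ be the Jacobian of $z\mapsto G(e^{-z})$. Scale invariance gives $J(z)\one=0$.

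\paragraph{The expected field.}
For each fixed labeling, the entries of $X$ are i.i.d.\ with the given law. Let $\xi\in\R^N$ denote an independent copy of a column. The cross terms vanish by symmetry, so
\[
\bar G_j(c):=\E G_j(c)=\E\frac{A_jc_j\xi_j^2}{(\sum_iB_ic_i^2\xi_i^2)^{1/2}},\qquad
\bar J_{jl}(z):=\E J_{jl}(z)=\E\frac{A_jc_j\xi_j^2\,B_lc_l^2\xi_l^2}{(\sum_iB_ic_i^2\xi_i^2)^{3/2}},
\]
where $l\ne j$ and $c=e^{-z}$. Thus $\bar G_j$ is nonincreasing in each $c_l$ with $l\ne j$. By cyclic invariance, $\bar G(\one)=g_0\one$ for some $g_0>0$.

If $\osc(z)\le1$, rescale $c$ into $[e^{-1},1]^N$. This gives $\bar J_{jl}\ge e^{-3-5\lambda/2}\,\E[\xi_1^2\xi_2^2/\|\xi\|^3]$. By Jensen's inequality given $(\xi_1,\xi_2)$, the last expectation is at least a positive constant times $N^{-3/2}$. On $\Delta$ we also have $\ip c{\bar G(c)}\ge e^{-\lambda/2}\E\|c\odot\xi\|\ge e^{-\lambda/2}N^{-1/2}\E|\xi_1|$. So, with $\alpha=\alpha_0e^{-5\lambda/2}N^{-3/2}$ and a small constant $\alpha_0>0$,
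\begin{equation}\label{eq:alpha}
\bar J_{jl}(z)\ge\alpha\quad(j\ne l,\ \osc(z)\le1),\qquad\ip c{\bar G(c)}\ge\alpha\quad(c\in\Delta).
\end{equation}

\paragraph{Uniform concentration.}
Fix $k$ and let $y=e^{-z}\odot a_k$. Put $f_i=A_iy_i/(\sum_lB_ly_l^2)^{1/2}$ and $\pi_i=B_iy_i^2/\sum_lB_ly_l^2$. Then $F_k=\E\sum_if_i$ and $\E\sum_i|f_i|\le e^{\lambda/2}\sqrt N$, with expectations over $(A,B)$. Moreover $\partial_{z_l}f_i=f_i(\pi_l-\delta_{il})$ and $\partial_{z_l}\pi_i=2\pi_i(\pi_l-\delta_{il})$. Hence
\begin{equation}\label{eq:logderiv}
|F_k|+\sum_l|\partial_{z_l}F_k|+\sum_{l,l'}|\partial_{z_l}\partial_{z_{l'}}F_k|\le C_1e^{\lambda/2}\sqrt N .
\end{equation}
So $G_j(c)$ and $J_{jl}(z)$ are averages of $d$ i.i.d.\ terms with sub-Gaussian norm $O(e^{\lambda/2}\sqrt N)$.

Multiply the $k$-th term by the indicator that all entries of $a_k$ have modulus in $[d^{-4},d]$. This indicator does not depend on the labels, and it vanishes with probability $O(d^{-3})$. So the averages are unchanged with probability $1-O(d^{-2})$, and their means move by $O(e^{\lambda/2}\sqrt Nd^{-3/2})$. Since $N,e^\lambda\le d$, the truncated terms of $G_j$ are $d^{O(1)}$-Lipschitz in $c\in\Delta$. By \eqref{eq:logderiv}, those of $J_{jl}$ are $d^{O(1)}$-Lipschitz in $z\in[0,1]^N$. Apply Hoeffding's inequality on nets with $d^{O(N)}$ points, for all $j,l$ and all $2^N$ labelings. With probability at least $1-1/d$,
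\[
\sup_{c\in\Delta}\|G-\bar G\|_\infty\le\zeta,\qquad\sup_{\osc(z)\le1}\max_{j\ne l}|J_{jl}-\bar J_{jl}|\le\zeta,\qquad\zeta=C_2e^{\lambda/2}N\sqrt{\frac{\log d}d}.
\]
The hypothesis on $d$ ensures that $\zeta\le\alpha/16$. By \eqref{eq:alpha}, $F$ is a descent field. In particular $X^\top c\ne0$ on $\Delta$, so the data are separable.

\paragraph{Two contraction inequalities.}
Let $c\in\Delta$ have largest entry $c_j$ and smallest entry $c_l$, with $j\ne l$. Put $\rho=\min\{1,\log(c_j/c_l)\}$, with $\rho=1$ if $c_l=0$. Monotonicity and scale invariance give $\bar G_l(c)\le g_0$. Together with \eqref{eq:alpha} they also give $\bar G_j(c)\ge\bar G_j(e^{-\rho e_l})\ge g_0+\alpha\rho$. Therefore
\begin{equation}\label{eq:outer}
G_j(c)-G_l(c)\ge\alpha\rho-2\zeta .
\end{equation}
At an equilibrium the left side is nonpositive. So every equilibrium has the form $c^*=e^{-z^*}$ with $\osc(z^*)\le2\zeta/\alpha\le1/8$, which is the claimed bound. It has full support, so $G(c^*)$ is a multiple of $\one$.

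Fix one equilibrium. If $\osc(z)\le1$ and $h=z-z^*$, then $G(e^{-z})-G(c^*)=\tilde Jh$, where $\tilde J$ is the average of $J$ on the segment $[z^*,z]$. This matrix has zero row sums, and its off-diagonal entries are at least $\alpha/2$. If $h_j$ is the largest and $h_l$ the smallest entry of $h$, we obtain
\begin{equation}\label{eq:inner}
G_j(e^{-z})-G_l(e^{-z})=\sum_i\tilde J_{ji}(h_i-h_j)-\sum_i\tilde J_{li}(h_i-h_l)\le-\alpha\osc(h).
\end{equation}
At any equilibrium the left side is zero. This proves uniqueness.

\paragraph{Convergence.}
Along the flow of Lemma~\ref{lem:lyap}, $z=Xw$ satisfies $\dot z=d\,G(e^{-z})$. Put
\[
V(w)=\max\{\osc(z-z^*),\ 2\osc(z)-\tfrac12\}.
\]
Condition (a) of that lemma is clear. The function $V$ is a maximum of finitely many affine functions. At almost every time, its derivative along the flow equals that of any affine function attaining the maximum. If the first term attains it, then $\osc(z)\le5/8$, and \eqref{eq:inner} gives $\dot V\le-d\alpha V$. If the second does, then $\osc(z)\ge1/4$, and \eqref{eq:outer} gives $\dot V\le-d\alpha/4$. So condition (b) holds. \qed

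\section{Missing Proofs in Section~\ref{sec:main}}\label{app:main}

Except in the last paragraph of this appendix, we assume that $d^{1/7}\le N\le(2-\varepsilon)d$ and that $d$ is large. Then $\lambda\le3L^{-11}$. We write $\negl$ for a quantity of absolute value $O(d^{-a})$, for some constant $a>0$, uniformly in all free variables. A power of $L$ times $\negl$ is again $\negl$. Each proof works on the events of the preceding lemmas. The cited tools are stated in Appendix~\ref{app:tools}.

Let $Y$ have entries $X_{ik}^2-1$. For $c\ne0$ put $\hat c=c/\|c\|$ and $\sigma(c)=s(\hat c)$. Then
\begin{equation}\label{eq:sigma}
\sigma_k(c)=\|\hat c\odot a_k\|,\qquad\sigma(c)^2-\one=Y^\top\hat c^{\,2},\qquad\|c\|F^0(c)=X^\top c/\sigma(c).
\end{equation}
Every $c\in\Delta$ satisfies $\|c\|\ge N^{-1/2}$.

For a standard normal $g_1$ let $\varphi(t)=\E(t-g_1)_+^2$, and define $\kappa>0$ by $N\varphi(\kappa)=d$. We have $\varphi(0)=\frac12$ and, for $t\ge0$, $t^2\le\varphi(t)\le t^2+1$ and $\varphi'(t)\ge2t$. Since $d/N\ge1/(2-\varepsilon)$, we get $\kappa\gtrsim1$. Hence
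\begin{equation}\label{eq:kappa}
\sqrt{d/N}\lesssim\kappa\le\sqrt{d/N}.
\end{equation}

\subsection{Properties of Gaussian Data}

\begin{lemma}\label{lem:basic}
Fix $\delta\in(0,1)$, depending only on $\varepsilon$. W.h.p.\ the following hold.
\begin{enumerate}
\item $\|X\|\le3\sqrt d$, $\|Y\|\le L\sqrt d$, and $d^{-3}\le|X_{ik}|\le3\sqrt L$ for all $i,k$. Also $\|x_i\|^2=d(1+\negl)$ for all $i$, and $\|\sigma(\one)-\one\|_\infty=\negl$.
\item Each column has at most $L^{-5}N$ entries of modulus at most $L^{-5}$.
\item $\|X^\top h\|\gtrsim\sqrt d\,\|h\|$ for all $h$ with at most $(1-\delta)d$ nonzero entries.
\item $\|X^\top c\|\gtrsim\sqrt d\,\|c\|$ for all $c\ge0$. In particular, the data are separable.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\|Y\|$ follows from Lemma~\ref{lem:tools}(a) and Markov's inequality. The rest of (a) follows from standard Gaussian estimates and union bounds. Part (b) follows from Chernoff's bound, since $\P(|g_1|\le t)\le0.8t$.

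For (c), take a $t$-net of the unit sphere on each admissible support. In total there are at most $2^N(3/t)^{(1-\delta)d}$ points. Each point $h$ satisfies $\P(\|X^\top h\|\le4t\sqrt d)\le(4t\sqrt e)^d$. For a small constant $t=t(\delta)$, the union bound tends to zero. Since $\|X\|\le3\sqrt d$, all admissible unit vectors then satisfy $\|X^\top h\|\ge t\sqrt d$.

For (d), apply Lemma~\ref{lem:gordon} to the unit vectors $c\ge0$, with $\psi=0$. The auxiliary value is at least $\|h\|-\|(-g)_+\|$. We have $\E\|(-g)_+\|\le\sqrt{N/2}\le\sqrt{(1-\varepsilon/2)d}$, and both norms have variance at most $1$. So the auxiliary value is $\gtrsim\sqrt d$ w.h.p.
\end{proof}

The next lemma supplies a test vector adapted to any small set of heavy samples. Put $n=\lfloor d^{1/100}\rfloor$ and $\nu=d^{-1/6}$.

\begin{lemma}\label{lem:witness}
W.h.p.\ the following holds for all nonzero $c\ge0$ and all $I\subseteq[N]$ with $|I|\le n$. Let $b$ be $c$ with its entries in $I$ set to zero, and let $p=1-\|b\|^2/\|c\|^2$. There is a unit vector $u\in\R^d$ with
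\begin{gather}
\ip u{X^\top c}\ge\kappa\|b\|_1+\sqrt d\,\big(\|c\|-\|b\|-\nu\|c\|\big),\label{eq:w1}\\
\|u\|_4^4\le5/d,\qquad\sum_{i\in I}c_i^2\|u\odot x_i\|^2\le(p+2p^2+2\nu)\|c\|^2.\label{eq:w2}
\end{gather}
\end{lemma}

\begin{proof}
By homogeneity we may take $\|c\|=1$. Fix $I$, and encode \eqref{eq:w2} by the penalty
\[
P(c,u)=\big(d\|u\|_4^4-4\big)_++\Big(\sum_{i\in I}c_i^2\|u\odot x_i\|^2-p-2p^2-\nu\Big)_+ .
\]
Condition on the rows in $I$. Apply Lemma~\ref{lem:gordon} to the remaining rows, with $c$ ranging over the nonnegative unit vectors and
\[
\psi(c,u)=\sum_{i\in I}c_i\ip{x_i}u-\kappa\|b\|_1-\sqrt d\,(1-\|b\|-\nu)-d\,P(c,u).
\]
With $y=\|b\|h+\sum_{i\in I}c_ix_i$, the auxiliary objective is
\begin{equation}\label{eq:ao}
\ip yu+\ip{g-\kappa\one}b-\sqrt d\,(1-\|b\|-\nu)-d\,P(c,u).
\end{equation}

Consider the event that $\|(\kappa\one-g)_+\|\le\sqrt d+d^{1/4}$, and that for every monomial of degree at most four in $(h_k,(X_{ik})_{i\in I})$, the average over $k\in[d]$ is within $d^{-1/4}$ of its mean. We have $\E\|(\kappa\one-g)_+\|^2\le d$. By Gaussian concentration and Lemma~\ref{lem:tools}(b), the event fails with probability $\exp(-\Omega(d^{1/8}))$.

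The coefficients defining $y$ form a unit vector, whose $\ell_1$-norm is at most $\sqrt{n+1}$. Also $(n+1)^2d^{-1/4}\le d^{-1/5}$. So on this event, up to errors of at most $d^{-1/5}$ and for all $c$,
\[
\tfrac1d\|y\|^2=1,\qquad\tfrac1d\|y\|_4^4=3,\qquad\tfrac1d\|y\odot x_i\|^2=1+2c_i^2\quad(i\in I).
\]
Take $u=y/\|y\|$. Since $\sum_{i\in I}c_i^2(1+2c_i^2)\le p+2p^2$, we get $P(c,u)=0$. Since $b\ge0$, we have $\ip{g-\kappa\one}b\ge-(\sqrt d+d^{1/4})\|b\|$. Hence \eqref{eq:ao} is at least $\sqrt d\,(\nu-d^{-1/5})-d^{1/4}>0$.

Now average the conclusion of Lemma~\ref{lem:gordon} over the rows in $I$, and take a union bound over the $\exp(O(nL))$ sets $I$. W.h.p., for all $I$ and $c$, some unit vector $u$ satisfies
\[
\ip u{X^\top c}-\kappa\|b\|_1-\sqrt d\,(1-\|b\|-\nu)>d\,P(c,u)\ge0 .
\]
This gives \eqref{eq:w1}. The left side is at most $4\sqrt d$, so $P(c,u)\le4d^{-1/2}$. This gives \eqref{eq:w2}.
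\end{proof}

\begin{lemma}[The $\ell_2$ solution]\label{lem:svm}
There are $\delta,\theta>0$, depending only on $\varepsilon$, such that w.h.p.:
\begin{enumerate}
\item $\gamma=\kappa(1+\negl)\asymp\sqrt{d/N}$ and $\|\bar c\|\asymp N^{-1/2}$;
\item $\sqrt N\|\bar c\|_\infty=\negl$, $\|\sigma(\bar c)-\one\|_\infty=\negl$, and $\|\bar\mu\|_\infty\lesssim\gamma\sqrt{L/d}$;
\item at most $(1-3\delta)d$ indices satisfy $\ip{x_i}{\bar\mu}\le(1+3\theta)\gamma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z\subseteq\R^N$ be a deterministic closed set, and let $g\sim\mathcal N(0,I_N)$. We first show that
\begin{equation}\label{eq:escape}
\E\dist(g,Z)^2\ge d+d^{2/3}\quad\Longrightarrow\quad\text{w.h.p.\ no unit vector $w$ has }Xw\in Z .
\end{equation}
Apply Lemma~\ref{lem:gordon} to $\min_{\|w\|=1,z\in Z}\max_{\|u\|=1}\ip u{Xw-z}$, exhausting $Z$ by compact sets. The probability that such a $w$ exists is at most $2\P(\dist(g,Z)\le\|g'\|)$, where $g'\sim\mathcal N(0,I_d)$. Both variables have variance at most $1$. So their means differ by $\Omega(d^{1/6})$, and Chebyshev's inequality gives \eqref{eq:escape}.

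(a) By Lemma~\ref{lem:basic},
\[
\sqrt{d/N}\le\sqrt d\,\|\bar c\|\lesssim\gamma\le\|X^\top\one/N\|\le3\sqrt{d/N}.
\]
Inequality \eqref{eq:w1} with $c=\bar c$ and $I=\emptyset$ gives $\gamma\ge\kappa-\nu\sqrt d\,\|\bar c\|\ge(1-C\nu)\kappa$. For the upper bound take $Z=\{z:z\ge(1+\nu)\kappa\one\}$. Then $\E\dist(g,Z)^2=N\varphi((1+\nu)\kappa)\ge d+2\nu N\kappa^2$. By \eqref{eq:kappa} and \eqref{eq:escape}, $\gamma\le(1+\nu)\kappa$.

(b) Apply \eqref{eq:w1} with $c=\bar c$ and $I=\{i\}$. Since $\|\bar c\|-\|b\|\ge\bar c_i^2/(2\|\bar c\|)$ and $\bar c_i\lesssim N^{-1/2}$,
\[
\frac{\sqrt d\,\bar c_i^2}{2\|\bar c\|}\le\gamma-\kappa(1-\bar c_i)+\nu\sqrt d\,\|\bar c\|=\negl\cdot\sqrt{d/N}.
\]
So $N\bar c_i^2=\negl$.

Next, replace $X$ by $XO$, where $O$ is an independent Haar orthogonal matrix. This preserves the law of the data. It also preserves $\bar c$, which is a function of $XX^\top$. Let $o$ be the $k$-th column of $O$, which is uniform on the sphere. The new values of $|\bar\mu_k|$ and $\sigma_k(\bar c)$ are $|\ip{\bar\mu}o|$ and $\|\bar c\odot Xo\|/\|\bar c\|$. Given $X$, the first is $\gamma$-Lipschitz in $o$, with mean square $\gamma^2/d$. The second is $(\negl\cdot\sqrt d)$-Lipschitz, with mean square $\sum_i\bar c_i^2\|x_i\|^2/(d\|\bar c\|^2)=1+\negl$. Apply Lemma~\ref{lem:tools}(c) and a union bound over $k$.

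(c) Take $\delta\le1/6$. The claim is then trivial for $N\le d/2$, so assume $N>d/2$. In this case $\kappa\asymp1$. Gaussian integration by parts gives $\varphi(\kappa)=\kappa\E(\kappa-g_1)_++\P(g_1\le\kappa)$. Hence $N\P(g_1\le\kappa)\le d-N\kappa^2\le(1-5\delta)d$ for small $\delta$. Choose $\theta$ so that $N\P(g_1\le(1+5\theta)\kappa)\le(1-4\delta)d$.

Let $Z$ consist of the $z\ge(1-C\nu)\kappa\one$ that have at least $(1-3\delta)d$ entries not exceeding $(1+4\theta)\kappa$. For $z\in Z$,
\[
\|z-g\|^2\ge\sum_i\big((1-C\nu)\kappa-g_i\big)_+^2+\theta^2\kappa^2\Big((1-3\delta)d-\#\{i:g_i\le(1+5\theta)\kappa\}\Big),
\]
because the two terms count disjoint sets of indices. The right side has mean at least $(1-o(1)+\theta^2\kappa^2\delta)d$. By \eqref{eq:escape}, $X\bar\mu/\gamma\notin Z$. All entries of this vector are at least $\gamma\ge(1-C\nu)\kappa$, and $(1+3\theta)\gamma\le(1+4\theta)\kappa$. The claim follows.
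\end{proof}

\subsection{Adam versus the Proxy}

\begin{lemma}\label{lem:pert}
Let $R=F-F^0$. W.h.p., for all $c\in\Delta$,
\[
\|F^0(c)\|\lesssim\sqrt{dL},\qquad\|R(c)\|\lesssim\lambda\sqrt{dL}\lesssim L^{-21/2}\sqrt d .
\]
If in addition $\min_k\sigma_k(c)\ge1/2$, the derivative of $R$ satisfies $\|DR(c)\|\lesssim\lambda L\sqrt d/\|c\|$.
\end{lemma}

\begin{proof}
Recall \eqref{eq:omega}, and put $\rho(y)=(\omega(y)-\one)\odot y/\|y\|$. We have $Q(y)-1=y^\top\diag(B-\one)y/\|y\|^2$ and $\|B-\one\|_\infty\le2\lambda$. So the derivatives of $Q^{-1/2}-1$ of order $r=0,1,2$ have operator norm $O(\lambda\|y\|^{-r})$, with absolute constants. The same holds for each $\omega_j-1$, because $A_j\ge0$ and $\E A_j=1$. The product rule and the inequality $\|v\odot v'\|\le\|v\|_\infty\|v'\|$ give
\begin{equation}\label{eq:rho}
\|D^r\rho(y)\|\lesssim\lambda\|y\|^{-r},\qquad r=0,1,2 .
\end{equation}

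Condition on the moduli $|X_{ik}|\in[d^{-3},3\sqrt L]$. The sign vectors $\epsilon_k$ of the columns are independent and uniform on $\{\pm1\}^N$. With $y=c\odot|a_k|$ and a unit vector $h$,
\[
F_k^0(c)=\ip{\epsilon_k}{y/\|y\|},\qquad R_k(c)=\ip{\epsilon_k}{\rho(y)},\qquad(DR(c)h)_k=\ip{\epsilon_k}{D\rho(y)(h\odot|a_k|)}.
\]
Each has the form $\ip{\epsilon_k}{v_k}$ with $\|v_k\|\le K$. The respective values are $K=1$, $K=C\lambda$ and, if $\min_k\sigma_k(c)\ge1/2$, $K=C\lambda\sqrt L/\|c\|$. A Rademacher sum satisfies $\E\exp(\ip{\epsilon_k}{v_k}^2/(4K^2))\le\sqrt2$. Therefore
\[
\P\Big(\sum_k\ip{\epsilon_k}{v_k}^2>C'K^2dL\Big)\le2^{d/2}e^{-C'dL/4}.
\]
Take $d^{-20}$-nets of $\Delta$, of $\{c\in\Delta:\min_k\sigma_k(c)\ge1/2\}$, and of the unit sphere. They depend only on the moduli and have $e^{O(dL)}$ points. For large $C'$, all three bounds hold on these nets w.h.p. On $\Delta$ we have $\|y\|\ge d^{-3}N^{-1/2}$. So $F^0$ is $O(d^{10})$-Lipschitz, and by \eqref{eq:rho}, $R$ and $DR$ are $O(\lambda d^{10})$-Lipschitz. This extends the bounds from the nets.
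\end{proof}

For $c\in\Delta$ and $\mu=X^\top c$, Lemma~\ref{lem:basic}(a,d) gives
\begin{equation}\label{eq:descent}
\ip\mu{F^0(c)}\ge\frac{\|\mu\|^2}{3\sqrt L\,\|c\|}\gtrsim L^{-1/2}d\,\|c\| .
\end{equation}
Since $|\ip\mu{R(c)}|\lesssim L^{-21/2}d\,\|c\|$, it follows that $F$ is a descent field.

\subsection{Proof of Lemma~\ref{lem:growth}}

Take $\delta,\theta$ from Lemma~\ref{lem:svm}. Let $\gamma'=\min_i\ip{x_i}w$ and $J=\{i:\ip{x_i}w\le\gamma'+\theta\gamma^2\}$. We have $\gamma'\le\ip{\bar\mu}w\le(1+\theta)\gamma^2$. So each $i\in J$ satisfies $\ip{x_i}{\bar\mu}\le(1+3\theta)\gamma^2$ or $|\ip{x_i}{w-\bar\mu}|>\theta\gamma^2$. Since $\gamma\gtrsim1$, the second alternative holds for at most $\|X(w-\bar\mu)\|^2/(\theta\gamma^2)^2\lesssim d/L^2$ indices. By Lemma~\ref{lem:svm}(c), $|J|\le(1-2\delta)d$.

Put $h=c-c'$ and $q=\sum_{i\notin J}c_i\le1$. Outside $J$ we have $h_i=c_i\ge0$. Moreover
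\[
\ip{X^\top h}w=\sum_ic_i(\ip{x_i}w-\gamma')\ge\theta\gamma^2q\gtrsim q .
\]
Write $h=h'+h''$, where $h'$ keeps the entries in $J$ and the $\lfloor\delta d\rfloor$ largest entries outside $J$ (all of them, if there are fewer). Then $\|h''\|_\infty\le1/(\delta d)$, so $\|h''\|^2\le q/(\delta d)$. By Lemma~\ref{lem:basic}(c),
\[
\sqrt d\,\|h'\|\lesssim\|X^\top h'\|\le\|X^\top h\|+3\sqrt d\,\|h''\| .
\]
Hence $d\|h\|^2\lesssim\|X^\top h\|^2+q$, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:near}}

Let $c,c'\in\cB$ and $h=c-c'$. Then $\|\hat c-\hat c'\|\le2\sqrt N\|h\|$. By \eqref{eq:sigma},
\begin{equation}\label{eq:sup}
\|\sigma(c)-\sigma(c')\|_\infty\le6\sqrt{LN}\,\|h\| .
\end{equation}
Together with Lemma~\ref{lem:svm}(b), this gives $\|\sigma(c)-\one\|_\infty\lesssim L^{-3/2}$ on $\cB$. The same lemma gives $\|\hat c\|_\infty\le\sqrt N\|c\|_\infty\le2L^{-2}$ on $\cB$. Therefore
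\[
\|\sigma(c)-\sigma(c')\|\le\|\sigma(c)^2-\sigma(c')^2\|\le\|Y\|\,\|\hat c+\hat c'\|_\infty\|\hat c-\hat c'\|\lesssim L^{-1}\sqrt{dN}\,\|h\| .
\]
Let $v=1/\sigma(c)-1/\sigma(c')$. Up to constants, $v$ satisfies both this bound and \eqref{eq:sup}. We also have $\|\bar\mu\|_\infty\lesssim\sqrt{L/N}$ and $\|X^\top(c'-\bar c)\|\le3L^{-2}\sqrt{d/N}$. Hence
\begin{equation}\label{eq:lip}
\|(X^\top c')\odot v\|\le\|\bar\mu\|_\infty\|v\|+\|X^\top(c'-\bar c)\|\,\|v\|_\infty\lesssim\sqrt{d/L}\,\|h\| .
\end{equation}

Now $E(c)=(X^\top c)\odot(1/\sigma(c)-\one)+\|c\|R(c)$. Between $c'$ and $c$, the first term changes by
\[
(X^\top h)\odot(1/\sigma(c)-\one)+(X^\top c')\odot v,
\]
which has norm $\lesssim\sqrt{d/L}\,\|h\|$. By Lemma~\ref{lem:pert}, the second term is $O(\lambda L\sqrt d)$-Lipschitz on the convex set $\cB$. Finally, Lemmas~\ref{lem:svm} and~\ref{lem:pert} give $\|E(\bar c)\|\lesssim(\negl+L^{-21/2})\gamma$. \qed

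\subsection{Proof of Lemma~\ref{lem:far}}

Let $\mu=X^\top c$. We have $\|\mu\|+\gamma\lesssim\sqrt d\,\|c\|$. By Lemma~\ref{lem:pert}, replacing $F$ by $F^0$ changes the left side by $O(L^{-21/2}d\|c\|)$. So it suffices to treat $F^0$.

\paragraph{Case 1: $\|c\|\ge L^2N^{-1/2}$.}
Here $|\ip{\bar\mu}{F^0(c)}|\lesssim\gamma\sqrt{dL}\lesssim L^{-3/2}d\|c\|$, and \eqref{eq:descent} gives the claim.

\paragraph{Separating the heavy samples.}
From now on $\|c\|<L^2N^{-1/2}$. It is then enough to prove
\begin{equation}\label{eq:goal}
\|c\|\,\ip{\mu-\bar\mu}{F^0(c)}\gtrsim L^{-5}d/N .
\end{equation}
Let $I$ index the $n$ largest entries of $c$, and define $b$ and $p$ as in Lemma~\ref{lem:witness}. Since $\sum_{i\in I}c_i\le\sqrt n\|c\|=\negl$, we have $\|b\|_1=1-\negl$ and $\|b\|\ge\frac12N^{-1/2}$. Since $\|b\|_\infty\le\|c\|/\sqrt n$, we have $\|\hat b\|_\infty=\negl$.

By Lemma~\ref{lem:basic}(b), for each $k$ the indices with $|X_{ik}|\le L^{-5}$ carry $b$-mass at most $\sqrt{L^{-5}N}\,\|c\|\le L^{-1/2}$. Hence $s_k(b)\ge N^{-1/2}\sum_ib_i|X_{ik}|\ge\frac12L^{-5}N^{-1/2}$, and so $\sigma_k(b)\ge\frac12L^{-7}$. Using \eqref{eq:sigma} and $|1/\sigma-1|\le|\sigma^2-1|/\sigma$, we obtain
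\begin{equation}\label{eq:bulk}
\|\sigma(b)^2-\one\|\le\|Y\|\,\|\hat b\|_\infty=\negl\cdot\sqrt d,\qquad\|1/\sigma(b)-\one\|=\negl\cdot\sqrt d .
\end{equation}

\paragraph{Case 2: $p\ge L^{-5}$.}
Define a norm by $|v|_c^2=\|b\|\sum_kv_k^2/s_k(c)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\|b\|\,\ip{\mu-\bar\mu}{F^0(c)}\ge|\mu|_c\big(|\mu|_c-|\bar\mu|_c\big).
\end{equation}
Since $s(c)\ge s(b)$, Lemma~\ref{lem:svm}(b) and \eqref{eq:bulk} give
\[
|\bar\mu|_c^2\le\sum_k\frac{\bar\mu_k^2}{\sigma_k(b)}\le\gamma^2+\gamma\|\bar\mu\|_\infty\|1/\sigma(b)-\one\|=\gamma^2(1+\negl).
\]

To bound $|\mu|_c$ from below, take $u$ from Lemma~\ref{lem:witness}. By \eqref{eq:kappa}, $\sqrt d\,\|b\|\ge\kappa\|b\|_1$. Also $\|c\|=\|b\|/\sqrt{1-p}$. So \eqref{eq:w1} yields
\[
\ip u\mu\ge\frac{\kappa\|b\|_1}{\sqrt{1-p}}-\nu\sqrt d\,\|c\|\ge\frac{\gamma(1-\negl)}{\sqrt{1-p}} .
\]
By Jensen's inequality, \eqref{eq:w2} and \eqref{eq:bulk},
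\begin{align*}
\Big(\sum_ku_k^2s_k(c)\Big)^2\le\sum_ku_k^2s_k(c)^2
&=\sum_{i\in I}c_i^2\|u\odot x_i\|^2+\|b\|^2\big(1+\ip{u^2}{\sigma(b)^2-\one}\big)\\
&\le\|c\|^2(1+2p^2+\negl).
\end{align*}
Cauchy--Schwarz now gives
\[
|\mu|_c^2\ge\frac{\|b\|\,\ip u\mu^2}{\sum_ku_k^2s_k(c)}\ge\frac{\gamma^2(1-\negl)}{\sqrt{(1-p)(1+2p^2)}} .
\]
We have $(1-p)(1+2p^2)=1-p+2p\cdot p(1-p)\le1-p/2$. Therefore $|\mu|_c\ge\gamma(1+p/8-\negl)$. Since $p\ge L^{-5}$, the right side of \eqref{eq:cs} is $\gtrsim L^{-5}\gamma^2$. As $\|c\|\ge\|b\|$, this proves \eqref{eq:goal}.

\paragraph{Case 3: $p<L^{-5}$.}
For each $k$ we have $(1-p)\sigma_k(b)^2\le\sigma_k(c)^2\le\sigma_k(b)^2+9Lp$. Hence
\[
\frac1{\sigma_k(c)}-1\le2\Big|\frac1{\sigma_k(b)}-1\Big|+p,\qquad1-\frac1{\sigma_k(c)}\le\big(\sigma_k(c)^2-1\big)_+\le|\sigma_k(b)^2-1|+9Lp .
\]
By \eqref{eq:bulk}, $\|1/\sigma(c)-\one\|\lesssim L^{-4}\sqrt d$. Let $h=c-\bar c$. Then $\|h\|>L^{-2}N^{-1/2}$, because $c\notin\cB$. The left side of \eqref{eq:goal} equals
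\[
\ip{X^\top h}{\bar\mu}+\ip{X^\top h}{X^\top h/\sigma(c)}+\ip{X^\top h}{\bar\mu\odot(1/\sigma(c)-\one)} .
\]
We have $\sigma_k(c)\le3\sqrt L$. By Lemma~\ref{lem:growth} with $(w,c')=(\bar\mu,\bar c)$, the first two terms sum to $\gtrsim L^{-1/2}d\|h\|^2$. The third has modulus
\[
\lesssim\sqrt d\,\|h\|\cdot\sqrt{L/N}\cdot L^{-4}\sqrt d\le L^{-3/2}d\|h\|^2 .
\]
The total is $\gtrsim L^{-1/2}d\|h\|^2\ge L^{-9/2}d/N$, which proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Locating an equilibrium.}
Let $c^*$ be an equilibrium. Put $\mu^*=X^\top c^*$ and $w^*=\|c^*\|F(c^*)=\mu^*+E(c^*)$. By \eqref{eq:vi}, $\ip{\mu^*-\bar\mu}{w^*}\le0$. So Lemma~\ref{lem:far} gives $c^*\in\cB$. With $h=c^*-\bar c$, the same inequality reads
\[
\ip{X^\top h}{\bar\mu}+\|X^\top h\|^2\le-\ip{X^\top h}{E(c^*)} .
\]
By Lemmas~\ref{lem:growth} and~\ref{lem:near}, $d\|h\|^2\lesssim\sqrt d\,\|h\|\big(L^{-21/2}\gamma+\sqrt{d/L}\,\|h\|\big)$. Absorbing the last term gives $\sqrt d\,\|h\|\lesssim L^{-21/2}\gamma$. Thus
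\begin{equation}\label{eq:close}
\sqrt N\|c^*-\bar c\|\lesssim L^{-21/2},\qquad\|\mu^*-\bar\mu\|+\|w^*-\bar\mu\|\lesssim L^{-21/2}\gamma .
\end{equation}

\paragraph{Verifying the criterion.}
Let $c\in\Delta\setminus\cB$. By \eqref{eq:close} and Lemma~\ref{lem:pert},
\[
|\ip{\mu^*-\bar\mu}{F(c)}|\lesssim L^{-10}\gamma\sqrt d\lesssim L^{-10}d\|c\| .
\]
So Lemma~\ref{lem:far} gives \eqref{eq:ess} at $c$. Next let $c\in\cB$ and $h=c-c^*\ne0$. Then
\[
\|c\|\,\ip{X^\top h}{F(c)}=\ip{X^\top h}{w^*}+\|X^\top h\|^2+\ip{X^\top h}{E(c)-E(c^*)} .
\]
By \eqref{eq:close}, Lemma~\ref{lem:growth} applies to $(w^*,c^*)$, so the first two terms sum to $\gtrsim d\|h\|^2$. By Lemma~\ref{lem:near}, the third is $O(L^{-1/2}d\|h\|^2)$. Hence \eqref{eq:ess} holds on all of $\Delta\setminus\{c^*\}$.

We saw after \eqref{eq:descent} that $F$ is a descent field, so Theorem~\ref{thm:criterion} gives global convergence. By \eqref{eq:close}, $\ip{\hat w}{\hat w_{\ell_2}}=1-o(1)$. This is \eqref{eq:cos}, because $N\ge d^{1/7}$ implies $\chi_N\to1$.

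\paragraph{The range $N<d^{1/7}$.}
Here Theorem~\ref{thm:highdim} gives global convergence. Its bound on $\osc(\log c^*)$ and \eqref{eq:logderiv} give $\|F(c^*)-F(\one)\|_\infty\lesssim N^3\sqrt{L/d}=o(1)$. Averaging over the signs of the entries and using \eqref{eq:omega}, we get $\E\|F(\one)-F^0(\one)\|^2\le(e^{\lambda/2}-1)^2d=o(d)$. So $\|F(c^*)-F^0(\one)\|=o(\sqrt d)$ w.h.p.

Since $N=o(d)$, w.h.p.\ $\|XX^\top/d-I\|=o(1)$. Comparing $\bar c$ with $\one/N$ gives $\|\bar c\|^2\le(1+o(1))/N$. Hence $\|\bar c-\one/N\|^2=\|\bar c\|^2-1/N=o(1/N)$, and the angle between $\bar\mu$ and $X^\top\one$ tends to zero.

Finally, let $Z_k=\ip\one{a_k}/\sqrt N$, so that $F_k^0(\one)=\sqrt NZ_k/\|a_k\|$. The pairs $(Z_k,F_k^0(\one))$ are i.i.d., and both components have fourth moment at most $3$. By rotation invariance,
\[
\E Z_k^2=\E F_k^0(\one)^2=1,\qquad\E[Z_kF_k^0(\one)]=\E\|a_k\|/\sqrt N=\chi_N .
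\]
By Chebyshev's inequality, the cosine between $F^0(\one)$ and $X^\top\one$ is $\chi_N+o(1)$ w.h.p. This proves \eqref{eq:cos}. \qed

\section{Missing Proofs in Section~\ref{sec:iteration}}\label{app:iteration}

\subsection{Proof of Theorem~\ref{thm:iteration}}

We use Appendix~\ref{app:main} with $F=F^0$. Uniqueness follows from Theorems~\ref{thm:main} and~\ref{thm:general}(a). Note that $w^*=\mu^*/\sigma(c^*)$.

Let $c\in\Delta$ satisfy $\|\sigma(c)\|_\infty\le2$, let $c'\in T(c)$, and put $h=c'-c^*$. By \eqref{eq:T},
\[
0\ge\Big\langle X^\top h,\frac{X^\top c'}{\sigma(c)}\Big\rangle=\ip{X^\top h}{w^*}+\Big\langle X^\top h,\frac{X^\top h}{\sigma(c)}\Big\rangle+\Big\langle X^\top h,\frac{\mu^*}{\sigma(c)}-\frac{\mu^*}{\sigma(c^*)}\Big\rangle .
\]
By Lemma~\ref{lem:growth}, the first two terms on the right sum to $\gtrsim d\|h\|^2$. Therefore
\begin{equation}\label{eq:iter}
\sqrt d\,\|c'-c^*\|\lesssim\big\|\mu^*\odot\big(1/\sigma(c)-1/\sigma(c^*)\big)\big\| .
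\end{equation}
By \eqref{eq:sup}, \eqref{eq:close} and Lemma~\ref{lem:svm}(b), $\|\sigma(c^*)-\one\|_\infty\lesssim L^{-10}$. Also $\|\sigma(c^{(0)})-\one\|_\infty=\negl$, by Lemma~\ref{lem:basic}(a). So \eqref{eq:iter} gives $\|c^{(1)}-c^*\|\lesssim L^{-10}N^{-1/2}$. In particular $\|c^{(1)}-c^*\|\le\frac12\|c^*\|$. By \eqref{eq:close}, every point of $\Delta$ at least as close to $c^*$ as $c^{(1)}$ lies in $\cB$.

For $c\in\cB$, \eqref{eq:lip} and \eqref{eq:iter} give $\|c'-c^*\|\le CL^{-1/2}\|c-c^*\|\le\frac12\|c-c^*\|$. The theorem follows by induction. \qed

\section{Technical Lemmas}\label{app:tools}

The following results are known. We also use the standard concentration inequalities in \citet{vershynin}, and the fact that a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$.

\begin{lemma}[Gaussian min-max comparison; \citealp{gordon,toh}]\label{lem:gordon}
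Let $G\in\R^{n_1\times n_2}$, $g\in\R^{n_1}$ and $h\in\R^{n_2}$ have independent standard normal entries. Let $K$ be a compact subset of a Euclidean space, and let $b:K\to\R^{n_1}$ and $\psi:K\times\R^{n_2}\to\R$ be continuous. For every $t\in\R$,
\begin{multline*}
\P\Big(\min_{x\in K}\max_{\|u\|=1}\ b(x)^\top Gu+\psi(x,u)\le t\Big)\\
\le2\,\P\Big(\min_{x\in K}\max_{\|u\|=1}\ \ip g{b(x)}+\|b(x)\|\ip hu+\psi(x,u)\le t\Big).
\end{multline*}
\end{lemma}

We call the second min-max the \emph{auxiliary} problem. No convexity is required. The lemma is Gordon's comparison of the processes $b^\top Gu+z\|b\|$ and $\ip gb+\|b\|\ip hu$, where $z$ is an independent standard normal variable. Restricting to $z\le0$ produces the factor $2$.

\begin{lemma}\label{lem:tools}
There are absolute constants $C,c_0>0$ such that the following hold.
\begin{enumerate}
\item \textup{\citep{latala}} An $N\times d$ matrix $Y$ with i.i.d.\ centered entries satisfies $\E\|Y\|\le C(\E Y_{11}^4)^{1/4}(\sqrt N+\sqrt d)$.
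\item \textup{\citep[Theorem~6.7]{janson}} A polynomial $P$ of degree at most four in independent standard normal variables satisfies $\P(|P|>t(\E P^2)^{1/2})\le e^{-c_0\sqrt t}$ for $t\ge2$.
\item \textup{\citep[Section~5.1]{vershynin}} Let $f\ge0$ be $\Lambda$-Lipschitz on the unit sphere of $\R^d$, $d\ge2$, and let $o$ be uniform on the sphere. With probability at least $1-d^{-2}$, $|f(o)-(\E f(o)^2)^{1/2}|\le C\Lambda\sqrt{(\log d)/d}$.
\end{enumerate}
\end{lemma}

\end{document}
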